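# A Two-Thirds Law for the Step Size of a Two-Stage Forward-Backward Algorithm for Convex Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial viscosity algorithm of Sae-jia and Suantai averages $I$, $T$ and $T^2$ with weights $1-\alpha-\beta$, $\beta$ and $\alpha$, where $T$ is the forward-backward operator of a convex sum $f+g$. We ask how long the step of $T$ may be. We take constant positive weights, a constant step, and an inertial term negligible against the viscosity parameter. Let $\Lambda/L$ be the supremum of the steps giving strong convergence on all solvable problems in Hilbert spaces with $L$-Lipschitz $\nabla f$. We prove that, up to absolute constant factors, $\Lambda$ equals $\min\{(1+\beta/\alpha)^{2/3},1/\beta\}$. For $g=0$ the exponent $2/3$ is replaced by $1$. We also prove that $\Lambda=\min\{2+\beta/\alpha,2/\beta\}$ whenever this number is at most $3$, and that the constant $3$ cannot be increased.

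**MSC:** 90C25; 47J26; 65K05

**Keywords:** convex bi-level optimization; forward-backward operator; long steps; viscosity approximation; periodic orbits

## 1. Introduction

Many algorithms of convex optimization are fixed point iterations. Their step sizes are usually restricted so that the underlying mapping is nonexpansive, although averaging can stabilize mappings which are not.

In what follows, $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. We put $F=f+g$ and assume that $X^*=\arg\min F\neq\emptyset$. The bi-level problem is to minimize a strongly convex function $\omega$ over $X^*$. For every $c>0$, the set $X^*$ is the fixed point set of

$$T=\operatorname{prox}_{cg}(I-c\nabla f).$$

This mapping is nonexpansive for $cL\le2$, but in general not for $cL>2$.

Mann [1] averaged a mapping with the identity in 1953, and Kirk [2] averaged several of its powers in 1971. In 2000, Moudafi [3] used a contraction to select a particular fixed point. Sabach and Shtern [4] applied this idea to the bi-level problem with $cL\le1$. Shehu, Vuong and Zemkoho [5] added inertia and allowed $cL<2$.

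In 2023, Sae-jia and Suantai [6] placed the contraction $\varphi$ between two applications of $T$. With constant weights and step, their method is

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\gamma_n\varphi(y_n)+(1-\gamma_n)Ty_n,\\ x_{n+1}=(1-\alpha-\beta)y_n+\alpha Tz_n+\beta Ty_n.\end{cases}\tag{1.1}$$

Their analysis requires $cL<2$, whereas their best experiments use $cL=2$ (see Section 4). This leads to our question: *how long may the step in (1.1) be?*

Longer steps are known for other methods. Steps adapted to local curvature are studied for bi-level problems in [7]. Giselsson and Moursi [8] allow $cL<4$ in a suitably relaxed forward-backward iteration. Abbas and Attouch [9] showed that the flow $\dot x=Tx-x$ needs no bound on $c$ in the minimization setting.

For gradient descent, Grimmer [10] and Altschuler and Parrilo [11] combine long and short steps. Grimmer's pattern $(3-\eta,\,3/2)/L$ is the closest precedent for our exact thresholds, since its limit as $\eta\to0$ corresponds to $g=0$, $\alpha=\beta=1/2$ and $cL=3$. Bok and Altschuler [12] proved that the silver step sizes keep their accelerated rate when a proximal term is added.

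For (1.1), in contrast, the proximal term can shorten the admissible step by an unbounded factor. Let $\alpha,\beta>0$ with $\alpha+\beta\le1$, and put

$$a=\alpha+\beta,\qquad m=1+\frac\beta\alpha,\qquad \Lambda_1=\min\Big\{2+\frac\beta\alpha,\frac2\beta\Big\},\qquad M=\min\Big\{m^{2/3},\frac1\beta\Big\}.\tag{1.2}$$

Let $\Lambda=\Lambda(\alpha,\beta)$ be the supremum of the numbers $\ell$ such that $cL\le\ell$ guarantees strong convergence of (1.1) to the point $u=P_{X^*}\varphi(u)$. The guarantee must cover all $H,f,g,\varphi$, all starting points, and all parameters satisfying Assumption 1 below. We prove that

$$\max\{2,M/3\}\le\Lambda\le15M,\qquad\text{and}\qquad \Lambda=\Lambda_1\ \text{ if }\ \Lambda_1\le3.$$

The constant $3$ in the second statement is optimal. If only problems with $g=0$ are admitted, the threshold has the order $\min\{m,1/\beta\}$.

Section 2 collects the tools, and Section 3 contains the convergence theorem and the counterexamples. Section 4 returns to the classification model of [6], and Section 5 concludes.

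## 2. Preliminaries

We normalize $\min F=0$. For a proper convex function $\psi$, write

$$\Gamma_\psi(x,q)=\psi(x)+\psi^*(q)-\langle q,x\rangle .$$

This gap is nonnegative, and it vanishes exactly when $q\in\partial\psi(x)$.

**Lemma 2.1** ([17, Theorem 18.15]). *For all $x,y\in H$,*

$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{2.1}$$

Testing the supremum defining $f^*(q)$ at $x-(\nabla f(x)-q)/L$ gives

$$\Gamma_f(x,q)\ge\frac1{2L}\|\nabla f(x)-q\|^2.\tag{2.2}$$

**Lemma 2.2.** *The mapping $T$ is $\max\{1,cL-1\}$-Lipschitz. For $y\in H$ and $u\in X^*$,*

$$\|Ty-u\|^2\le\|y-u\|^2-2cF(Ty)+(cL-1)\|y-Ty\|^2.\tag{2.3}$$

*Proof.* By (2.1), $I-\frac2L\nabla f$ is nonexpansive. The first claim follows from $I-c\nabla f=(1-\frac{cL}2)I+\frac{cL}2(I-\frac2L\nabla f)$. For the second, add

$$f(Ty)\le f(u)+\langle\nabla f(y),Ty-u\rangle+\tfrac L2\|y-Ty\|^2$$

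to the subgradient inequality for $(y-Ty)/c-\nabla f(y)\in\partial g(Ty)$. ■

**Lemma 2.3** ([18]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\delta_n)s_n+\delta_nt_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup t_n\le0$. Then $s_n\to0$.*

The last lemma is an instance of convex interpolation [14]. We identify $\mathbb C^2$ with $\mathbb R^4$ and write $(x|y)=\bar x_1y_1+\bar x_2y_2$.

**Lemma 2.4.** *Let $\zeta=e^{2\pi i/N}$ and $v_1,v_2,p_1,p_2\in\mathbb C^2$. Suppose that $(p_1|v_1)$ and $(p_2|v_2)$ are real and positive, and that*

$$(p_1|v_1)+(p_2|v_2)>|(p_1|v_2)|+|(p_2|v_1)|.\tag{2.4}$$

*Then there is a proper, convex, lower semicontinuous function $\psi$ with compact domain such that $\zeta^jp_l\in\operatorname{int}\partial\psi(\zeta^jv_l)$ for $l=1,2$ and all $j$.*

*Proof.* Choose numbers $\psi_1,\psi_2$ with

$$|(p_2|v_1)|-(p_2|v_2)<\psi_1-\psi_2<(p_1|v_1)-|(p_1|v_2)|,$$

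and assign the value $\psi_l$ to each point $\zeta^jv_l$. The affine function $x\mapsto\psi_l+\operatorname{Re}(\zeta^jp_l\,|\,x-\zeta^jv_l)$ lies strictly below the assigned value at each of the other $2N-1$ points. This remains true after a small change of its slope. Take for $\psi$ the function whose epigraph is the convex hull of the $2N$ upward rays starting at the assigned values. ■

## 3. Main Results

Throughout this section, $\varphi:H\to H$ is a $k$-contraction with $k\in[0,1)$, and $u$ is the unique fixed point of $P_{X^*}\varphi$. We use the notation (1.2).

**Algorithm 1**

**Initialize:** Choose $x_0,x_1\in H$, $c>0$, and $\alpha,\beta>0$ with $\alpha+\beta\le1$.

**For $n\ge1$:** Put $\theta_n=\min\{\mu_n,\ \alpha\eta_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\mu_n$ if $x_n=x_{n-1}$. Compute $y_n,z_n,x_{n+1}$ by (1.1).

**Assumption 1.** $\mu_n,\eta_n>0$, $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\eta_n/\gamma_n\to0$.

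The last condition is the one used in [5]. In [6] only $\eta_n\to0$ is assumed. However, the proof there uses $\sup_n(1-(1-k)\alpha_n\gamma_n)/\gamma_n$, which is infinite, so we do not rely on that theorem.

**Theorem 3.1.** *Under Assumption 1, Algorithm 1 converges strongly to $u$ in each of the following cases:*

1. *$cL<2$;*
2. *$g=0$ and $cL<\min\{m+1,1/a\}$;*
3. *$cL<M/3$;*
4. *$\beta\le\alpha$ and $cL<2+\beta/\alpha$;*
5. *$\beta\ge2/3$ and $cL<2/\beta$.*

We first reduce the theorem to an inequality for one step. Below, $C$ and $\kappa$ denote positive constants which may depend on the problem and may change from line to line.

**Definition 3.2.** A *perturbed step* from $x\in\operatorname{dom}g$, with errors $\xi_1,\xi_2\in H$, is

$$z=T(x+\xi_1),\qquad w=T(z+\xi_2),\qquad x^+=(1-a)x+\beta z+\alpha w.$$

Put $R=\|x-Tx\|$ and $\rho=\|\xi_1\|+\|\xi_2\|$. A function $W:\operatorname{dom}g\to[0,\infty)$ is an *energy* if, for all perturbed steps,

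$$W(x)\le C(F(x)+R^2),\qquad W(x^+)\le W(x)-\kappa R^2+C\rho^2.$$

**Lemma 3.3.** *If an energy exists and Assumption 1 holds, then $x_n\to u$.*

*Proof.* Inertia can move the iterates out of $\operatorname{dom}g$, so we use a companion sequence. Take $v_1\in\operatorname{dom}g$ and set

$$v_{n+1}=(1-a)v_n+\beta Ty_n+\alpha Tz_n.$$

This is a perturbed step from $v_n$ with $\xi_1=y_n-v_n$ and $\xi_2=z_n-Ty_n$. Put

$$D_n=\|x_n-u\|^2,\qquad b_n=\|x_n-v_n\|^2,\qquad R_n=\|v_n-Tv_n\|,$$

and write $o_n$ for any term of size $o(\gamma_n)(1+D_n)$.

We have $\|y_n-x_n\|\le\eta_n$ and $\|z_n-Ty_n\|\le C\gamma_n(1+\sqrt{D_n})$. Also $x_{n+1}-v_{n+1}=(1-a)(y_n-v_n)$. Hence

$$b_{n+1}\le(1-a)b_n+o_n,\qquad W(v_{n+1})\le W(v_n)-\kappa R_n^2+Cb_n+o_n.\tag{3.1}$$

Since $T$ is Lipschitz, the squared norms of $Ty_n-x_n$, $y_n-Ty_n$ and $z_n-Tz_n$ are at most $C(R_n^2+b_n)+o_n$. Expanding the square and using Young's inequality therefore gives

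$$\|z_n-u\|^2\le\|Ty_n-u\|^2+2\gamma_n\langle\varphi(x_n)-x_n,x_n-u\rangle+C(R_n^2+b_n)+o_n.$$

Apply (2.3) at $y_n$ and $z_n$, and note that $\|y_n-u\|^2\le D_n+o_n$. By convexity of $\|\cdot\|^2$ and $F$,

$$\begin{aligned}D_{n+1}+2cF(v_{n+1})\le{}&(1-2\delta\gamma_n)D_n+2c(1-a)F(v_n)\\&+2\alpha\gamma_n\langle\varphi(u)-u,x_n-u\rangle+C(R_n^2+b_n)+o_n,\end{aligned}\tag{3.2}$$

where $\delta=\alpha(1-k)$. Now set

$$s_n=D_n+2cF(v_n)+K_1W(v_n)+K_2b_n,\qquad E_n=F(v_n)+R_n^2+b_n.$$

Choose first $K_1$ and then $K_2$ large. By (3.1) and (3.2), there is $\varepsilon>0$ such that

$$s_{n+1}\le s_n-2\varepsilon E_n-2\delta\gamma_nD_n+2\alpha\gamma_n\langle\varphi(u)-u,x_n-u\rangle+o_n.$$

Since $D_n\le s_n\le D_n+CE_n$, for large $n$ we obtain

$$s_{n+1}\le(1-\delta\gamma_n)s_n+\gamma_nt_n,\qquad t_n=2\alpha\langle\varphi(u)-u,x_n-u\rangle-\varepsilon E_n/\gamma_n+o(1).$$

As $t_n\le\delta s_n/2+C$, the sequence $\{s_n\}$ is bounded.

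Suppose that $t_n\ge t>0$ along a subsequence. Then $E_n\to0$ along it, and we may assume that $x_n\rightharpoonup\bar x$. Thus $v_n\rightharpoonup\bar x$ and $F(v_n)\to0$, so $\bar x\in X^*$. But then $\langle\varphi(u)-u,\bar x-u\rangle\le0$, a contradiction. Hence $\limsup t_n\le0$, and Lemma 2.3 gives $s_n\to0$. ■

We build energies from weighted sums of convexity inequalities, as in performance estimation [13, 14]. The auxiliary variables play the role of the filter states in [15].

*Proof of Theorem 3.1.* Write $A\gtrsim B$ for $A\ge B-C\rho(R+\rho)$. By Young's inequality, the decrease required of an energy follows from $W(x)-W(x^+)\gtrsim\kappa R^2$.

In a perturbed step, $z-Tx$ and $w-T^2x$ are $O(\rho)$. The vectors $(x-z)/c-\nabla f(x)$ and $(z-w)/c-\nabla f(z)$ lie within $O(\rho)$ of $\partial g(z)$ and $\partial g(w)$, respectively. Their subgradient inequalities therefore hold with $\gtrsim$ at all points within distance $O(R+\rho)$ of $x$.

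Multiplying $f$ and $g$ by a positive constant and dividing $c$ by it changes neither $T$ nor $cL$. We may thus normalize $c$ freely.

**Case 1.** By (2.1), $F(x)-F(z)\gtrsim(\frac1c-\frac L2)\|x-z\|^2$, and likewise $F(z)-F(w)\gtrsim0$. By convexity, $F$ is an energy.

**Case 2.** Normalize $c=1$, put $G=x-Tx$, and define $h$ by $x^+=x-a(G+h)$. Then $h=(Tx-T^2x)/m+O(\rho)$, so for any $g$,

$$\|h\|\le\frac{\max\{1,L-1\}}m\,\|G\|+C\rho.\tag{3.3}$$

In the present case $G=\nabla f(x)$ and $aL<1$, so (2.1) gives

$$f(x^+)\le f(x)-\tfrac a2(\|G\|^2-\|h\|^2).$$

The coefficient of $\|G\|$ in (3.3) is less than $1$. Hence $f$ is an energy.

**Case 3.** By Case 1 we may assume that $\ell:=M/3>2$. Normalize $c=1$, so that $\nabla f$ is $\ell$-Lipschitz. Let $G$ and $h$ be as in Case 2, and put $p=\nabla f(x)$ and $s=G-p\in\partial g(Tx)$.

For $v\in\operatorname{dom}g$, $q\in\operatorname{dom}f^*$ and $r\in\operatorname{dom}g^*$, write

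$$\delta=v-x,\qquad P=p-q,\qquad J=q+r,\qquad b=1-a,$$

and define

$$U_0=f(x)+g(v)+\langle q,\delta\rangle,\qquad U=U_0+\Gamma_f(x,q)+\Gamma_g(v,r)+\tfrac b2\|J\|^2+4\ell\|\delta\|^2.$$

We claim that $W(x)=\inf_{v,q,r}U$ is an energy.

By (2.1) and (2.2),

$$U_0+\Gamma_f(x,q)\ge F(v)-\tfrac\ell2\|\delta\|^2-\langle P,\delta\rangle+\tfrac1{2\ell}\|P\|^2\ge-\ell\|\delta\|^2,$$

so $W\ge0$. Moreover,

$$\Gamma_g(x,s)=g(x)-g(Tx)-\langle s,G\rangle\le F(x)+\tfrac\ell2R^2.$$

The choice $(v,q,r)=(x,p,s)$ therefore gives $W(x)\le C(F(x)+R^2)$.

Now take any $(v,q,r)$ and update it by

$$v^+=bv+aTx,\qquad q^+=bq+ap,\qquad r^+=br+as.$$

Then $\delta^+=b\delta+ah$ and $J^+=bJ+aG$. Let $\Delta$ denote the increment of a quantity divided by $a$. We have

$$\begin{aligned}
\Delta U_0&\le-\langle G,G+\delta\rangle+\langle P,\delta-b(h-\delta)\rangle+\tfrac{a\ell}2\|G+h\|^2,\\
\Delta\Gamma_f&\le-\tfrac1{2\ell}\|P\|^2-b\langle P,G+h\rangle+\tfrac{a\ell}2\|G+h\|^2,\\
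\Delta\Gamma_g&\le-b\langle G-J-P,G+\delta\rangle,\\
\Delta\|J\|^2&=2\langle J,G-J\rangle+a\|G-J\|^2,\\
\Delta\|\delta\|^2&=\|h\|^2-\|\delta\|^2-b\|h-\delta\|^2.
\end{aligned}$$

The first line uses (2.1) and $g(v^+)-g(v)\le a\langle s,Tx-v\rangle$. The second uses $\Gamma_f(x,q^+)\le b\Gamma_f(x,q)$, followed by (2.2) and (2.1). The third follows from convexity of $g$ and $g^*$, which gives

$$\Gamma_g(v^+,r^+)\le b\Gamma_g(v,r)+ab\langle s-r,Tx-v\rangle.$$

In $\Delta U$ the terms $\langle P,G\rangle$ cancel. The remaining terms satisfy

$$\begin{aligned}
-\langle G,G+\delta\rangle&\le-\tfrac34\|G\|^2+\|\delta\|^2,\\
-b(1-\tfrac a2)\|G-J\|^2-b\langle G-J,\delta\rangle&\le\tfrac14\|\delta\|^2,\\
\langle P,\delta-2b(h-\delta)\rangle-\tfrac1{2\ell}\|P\|^2&\le\tfrac{5\ell}2\big(\|\delta\|^2+b\|h-\delta\|^2\big).
\end{aligned}$$

Adding, and taking the infimum over $(v,q,r)$, we obtain

$$W(x^+)\le W(x)-a\Big(\tfrac34\|G\|^2-a\ell\|G+h\|^2-4\ell\|h\|^2\Big).\tag{3.4}$$

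Thus, when $a\ell$ is small, a relative error $\|h\|/\|G\|$ of order $\ell^{-1/2}$ is tolerated. By (3.3), the second stage causes a relative error of at most $\varepsilon:=\ell/m$, apart from $O(\rho)$. The balance of these two quantities gives the exponent $2/3$.

Precisely, $M>6$ implies $m>14$. Hence $a<\frac{14}{13}\beta$ and $a\ell<0.36$. Also $\ell\varepsilon^2\le1/27$, so $(1+\varepsilon)^2<1.3$. Consequently,

$$a\ell(1+\varepsilon)^2+4\ell\varepsilon^2<0.62<\tfrac34,$$

and (3.4) shows that $W$ is an energy.

**Preparation for Cases 4 and 5.** In both cases the stated bound equals $\Lambda_1$. Normalize $c=\Lambda_1$, so that $L<1$. Put

$$G_1=\frac{x-z}c,\quad G_2=\frac{z-w}c,\quad G_3=\frac{x^+-Tx^+}c,\quad d=x-x^+=c(aG_1+\alpha G_2),$$

$$p=\nabla f(x),\quad\pi=\nabla f(z)-p,\quad e=\nabla f(x^+)-p,\quad j=\pi-e,$$

$$s=G_1-p,\quad\sigma=G_2-G_1-\pi,\quad\tau=G_3-G_1-e.$$

Then $s$, $s+\sigma$ and $s+\tau$ are within $O(\rho)$ of subgradients of $g$ at $z$, $w$ and $Tx^+$, respectively. All the vectors just defined, except $p$ and $s$, are $O(R+\rho)$.

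Let $0<\theta<1$ and $t\ge\theta$. Add the left inequality of (2.1) for the pairs $(x,z)$, $(x^+,z)$, $(z,x^+)$ and $(x,x^+)$, with weights $\theta$, $t-\theta$, $t$ and $1-\theta$. This gives

$$f(x)-f(x^+)\ge\langle p+e,d\rangle+\langle j,\,tcG_1-(t-\theta)d+tj+\theta e\rangle+\tfrac12\|e\|^2+\mathcal N,\tag{3.5}$$

where the surplus $\mathcal N=\kappa(\|\pi\|^2+\|e\|^2)$ comes from $L<1$.

We also have $f(x)-f(x^+)\ge\langle p+e,d\rangle$ and

$$g(x)-g(x^+)\ge a(g(x)-g(z))+\alpha(g(z)-g(w)).$$

Together these yield

$$F(x)-F(x^+)\gtrsim ac\|G_1\|^2+\alpha c\|G_2\|^2-\alpha c\langle\pi,G_2\rangle+\langle e,d\rangle\gtrsim\kappa R^2-C\mathcal N.$$

It is therefore enough to find $V$ with

$$0\le V(x)\le C(F(x)+R^2),\qquad V(x)-V(x^+)\gtrsim\mathcal N.\tag{3.6}$$

Indeed, $V+\varepsilon F$ is then an energy for small $\varepsilon>0$.

**Case 4.** Here $c=2+\beta/\alpha$, and we take $V=F$. Since $\beta\le\alpha$,

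$$\begin{aligned}g(x)-g(x^+)&\ge\alpha(g(x)-g(z))+\beta(g(x)-g(w))+(\alpha-\beta)(g(z)-g(w))\\&\gtrsim\langle s,d\rangle+\langle\sigma,d-\alpha cG_1\rangle.\end{aligned}$$

Put $\nu=cG_1+\pi$, so that $\sigma=d/(\alpha c)-\nu$ and $j=\nu-cG_1-e$. Add (3.5) with $t=\theta=\alpha$. The terms containing $G_1$ cancel, and we get

$$F(x)-F(x^+)\gtrsim\mathcal N+\tfrac12\|e+d-\alpha\nu\|^2+\Big(\frac1{\alpha c}-\frac12\Big)\|d\|^2-(1-\alpha)\langle d,\nu\rangle+\Big(\alpha-\frac{\alpha^2}2\Big)\|\nu\|^2.$$

The last three terms form a quadratic with positive coefficient of $\|\nu\|^2$ and discriminant $1-(4-2\alpha)/c$. The discriminant is nonpositive because $\beta\le\min\{\alpha,1-\alpha\}\le2\alpha(1-\alpha)$. Hence (3.6) holds.

**Case 5.** Here $c=2/\beta\le3$ and $\alpha\le1/3$. Put

$$b=c-2\in(0,1],\qquad t=\frac\alpha{1-\beta}\in(0,1],\qquad B=\alpha c=tb,\qquad\lambda=\frac{3\alpha(1+t)}8.$$

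Then $\lambda\le(1-\lambda)\alpha$, $\lambda\le t$ and $\lambda b\le B(1+t)/8$. With $G=(x-Tx)/c$, define

$$V(x,v)=f(x)+(1-\lambda)g(x)+\lambda\big[g(v)+\langle G-p,x-v\rangle\big]+\frac B2\|G\|^2+\frac B{16}\Big\|\frac{v-x}b-G\Big\|^2,$$

and let $V(x)=\min_vV(x,v)$.

The square bracket is smallest at $v=Tx$. Hence the minimizing $v$ satisfies $\|v-x\|\le CR$, and (2.1) gives

$$V(x)\ge(1-\lambda)F(x)+\lambda F(Tx)+\tfrac12(B-\lambda cb)\|G\|^2\ge0.$$

Also $V(x)\le V(x,x)\le F(x)+CR^2$.

Fix the minimizing $v$. Then $V(x)-V(x^+)\ge V(x,v)-V(x^+,z)$, and replacing $G$ by $G_1$ in $V(x,v)$ costs only $O(\rho(R+\rho))$. Introduce

$$X=G_1+G_2,\qquad Y=G_2-G_3,\qquad E=e+2G_1,\qquad A=\frac{v-x}b-G_1.$$

Direct substitution gives

$$d=2G_1+BX,\qquad\sigma=X-j-E,\qquad\sigma-\tau=Y-j,\qquad x^+-z=bG_1-BX,$$

$$Tx^+-w=bG_1-BX+cY,\qquad\frac{z-x^+}b-G_3=Y-(1-t)X.$$

By convexity, $(1-\lambda)(g(x)-g(x^+))+\lambda(g(v)-g(z))$ is at least

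$$\big((1-\lambda)\beta+\lambda\big)(g(x)-g(z))+\big((1-\lambda)\alpha-\lambda\big)(g(x)-g(w))+\lambda(g(v)-g(w)).$$

Apply the subgradient inequalities at $z$ and $w$, and add the linear terms $\lambda\langle s,x-v\rangle-\lambda\langle s+\tau,x^+-z\rangle$. The resulting lower bound is

$$\langle s,d\rangle+B\langle\sigma,X\rangle+\lambda b\langle\sigma,A\rangle+\lambda\langle Y-j,bG_1-BX\rangle.\tag{3.7}$$

Monotonicity of $\partial g$ between $w$ and $Tx^+$ gives

$$0\gtrsim(t-\lambda)\langle Y-j,bG_1-BX+cY\rangle.\tag{3.8}$$

Add (3.7), (3.8), and (3.5) with $\theta=t/2$. Then add the quadratic terms of $V(x,v)-V(x^+,z)$, using

$$\|G_1\|^2-\|G_3\|^2=2\langle G_1,X-Y\rangle-\|X-Y\|^2,$$

$$\lambda b\langle\sigma,A\rangle+\tfrac B{16}\|A\|^2\ge-\tfrac B{16}(1+t)^2\|\sigma\|^2.$$

Again all terms containing $G_1$ cancel. The term $\frac12\|E\|^2$ arising from (3.5) is at least $t(1-\frac t2)\|E\|^2$. We obtain

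$$V(x)-V(x^+)\gtrsim\mathcal N+t(Q_0+bQ_1),$$

where

$$\begin{aligned}
Q_0={}&(1-\tfrac t2)\|E\|^2+\tfrac12\langle j,E\rangle+\|j\|^2+2\langle Y-j,Y\rangle,\\
Q_1={}&\tfrac12\|X\|^2+\langle X,(1-t)Y-(1-\tfrac t2)j\rangle-\tfrac12\|Y\|^2+\tfrac{5-3t}8\langle Y-j,Y\rangle\\
&-\tfrac{(1+t)^2}{16}\|X-j-E\|^2-\tfrac1{16}\|Y-(1-t)X\|^2.
\end{aligned}$$

Since $2\langle Y-j,Y\rangle\ge-\frac12\|j\|^2$, we have $Q_0\ge0$. As $0<b\le1$, it remains to prove $Q_0+Q_1\ge0$. For fixed vectors this expression is concave in $t\in[0,1]$, so it suffices to check the endpoints. At $t=1$ it equals

$$\tfrac14\|X+E\|^2+\tfrac3{16}\|2j-3Y\|^2.$$

At $t=0$, the matrix of $16(Q_0+Q_1)$ in the variables $(X,Y,j,E)$ is

$$\begin{bmatrix}6&9&-7&1\\9&33&-21&0\\-7&-21&15&3\\1&0&3&15\end{bmatrix}.$$

Its leading principal minors are $6$, $117$, $138$ and $711$, so it is positive definite. This proves (3.6).

An energy exists in every case, and Lemma 3.3 completes the proof. ■

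Next, we give the counterexamples. The use of cycles on roots of unity in the third one follows the work of Goujaud, Taylor and Dieuleveut [16] on the heavy-ball method.

**Theorem 3.4.** *Suppose that one of the following holds:*

1. *$\ell>\Lambda_1$;*
2. *$2/\beta>4m/(m+1)$, and $\ell<2/\beta$ is sufficiently close to $2/\beta$;*
3. *$\ell\ge15m^{2/3}$.*

*Then there is a problem in dimension at most four, with $X^*\ne\emptyset$ and $cL=\ell$, having the following property. For every contraction $\varphi$, there are starting points and parameters satisfying Assumption 1 for which Algorithm 1 converges to no point of $X^*$. In the first case one can take $H=\mathbb R$ and $g=0$.*

*Proof.* Let $c=1$ and $S=(1-a)I+\beta T+\alpha T^2$. It suffices to find a periodic orbit $y^{n+1}=Sy^n$ outside $X^*$ such that $T$ is constant near each $y^n$.

Indeed, start from $x_0=x_1=y^1$. If $\|x_n-y^n\|$ and $\eta_n$ are small, then $Ty_n=Ty^n$, and hence

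$$\|x_{n+1}-y^{n+1}\|\le(1-a)\|x_n-y^n\|+\eta_n+C\gamma_n.$$

Take $\gamma_n=\gamma/n$ and $\eta_n=\gamma_n^2$ with $\gamma$ small. The iterates then stay in an arbitrarily small neighbourhood of the orbit, and so stay away from $X^*$.

**Case 1.** A continuous piecewise affine map $T:\mathbb R\to\mathbb R$ with slopes in $[1-\ell,1]$ is the forward-backward operator for $g=0$ and $f'=I-T$. Both maps below are bounded, so they have fixed points.

Suppose that $\ell>2+\beta/\alpha$. Let $T=\beta$ on $(-\infty,-\alpha]$ and $T=-\alpha$ on $[-\varepsilon,\infty)$, with $T$ affine in between. The slope $-a/(\alpha-\varepsilon)$ is admissible for small $\varepsilon>0$. We have $S(0)=0$ and $T(0)\ne0$.

Suppose that $\ell>2/\beta$. For small $\varepsilon>0$, put $r=(2-\beta+\alpha\varepsilon)/\beta>1+\varepsilon$. Let $T$ be odd, constant on $[r,\infty)$, and affine between the nodes

$$T(0)=0,\qquad T(1-\varepsilon)=T(1+\varepsilon)=-r,\qquad T(r)=-1-\varepsilon.$$

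Its slopes $-r/(1-\varepsilon)$, $0$ and $1$ are admissible, and $S(\pm1)=\mp1$.

**Case 2.** We work in $\mathbb R^2$, and a bar denotes reflection in the first axis. First let $\ell=2/\beta$ and $b=\ell-2>0$. The hypothesis allows us to choose $r>0$ with

$$\tfrac14\ell^2(m^2-1)<br<\tfrac12\ell m(m+1)b.\tag{3.9}$$

For small $\xi>0$, put

$$y=(\xi,1),\qquad z=(1-\ell)y,\qquad q=\bar y-\big(\tfrac12\ell(m+1)\xi,\ r\xi^2\big).$$

Define $w$ by

$$\bar y=(1-a)y+\beta z+\alpha w,\tag{3.10}$$

so that $w=((1+2/\alpha)\xi,1)$. Then

$$z-q=\big(\tfrac12\ell(m-1)\xi,\ r\xi^2-b\big),\qquad z-\ell q-w=\ell\big(\tfrac12(m+1)b\xi,\ r\xi^2\big),\qquad w-\bar z=(\ell m\xi,-b).$$

For small $\xi$, it follows that

$$\begin{aligned}\langle z-q,v-q\rangle&<0&&\text{for }v\in\{y,\bar y,\bar q\},\\ \langle z-\ell q-w,v-w\rangle&<0&&\text{for }v\in\{z,\bar z,\bar w\}.\end{aligned}\tag{3.11}$$

The cases $v=\bar y$ and $v=\bar z$ use the two halves of (3.9). The other four are immediate from the displayed coordinates.

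Fix $\xi$, $y$ and $q$. Decrease $\ell$ slightly, replace $z$ by $(1-\ell)y+(0,\varepsilon)$ with small $\varepsilon>0$, and redefine $w$ by (3.10). The strict inequalities (3.11) persist. Let

$$D=\operatorname{conv}\{y,\bar y,q,\bar q\},\qquad K=\operatorname{conv}\{z,\bar z,w,\bar w\}.$$

Take $f=\frac\ell2(\|\cdot\|^2-\operatorname{dist}(\cdot,D)^2)$, and let $g$ be the indicator function of $K$. Then $f$ is convex, $\nabla f=\ell P_D$, and $T=P_K(I-\ell P_D)$.

By (3.11), $Tz=w$. Moreover, $y-\ell P_Dy=z-(0,\varepsilon)$, and $z$ is the unique lowest point of the polygon $K$. Hence $T=z$ near $y$. By symmetry, $\{y,\bar y\}$ is the required orbit.

**Case 3.** A Lipschitz constant may always be enlarged. By Case 1, we may therefore assume that $\ell=15m^{2/3}\le\Lambda_1$. Since $\Lambda_1\le m+1<2m$, this forces $m>421$ and $\ell>843$. Since $\ell\le2/\beta$, it also forces $a<1/400$. Put

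$$t=\frac{\ell}{2m-1}\in(0,1],\qquad \nu=\Big(\beta+\frac\alpha2\Big)\Big(1-\frac t2\Big)\in\Big(\frac a4,a\Big).$$

Note that $\ell t^2>\ell^3/(4m^2)>843$.

For $\zeta=e^{2\pi i/N}$, let $Z=(\zeta-1+a)/\nu$. Then

$$\nu^2|Z|^2=a^2+4(1-a)\sin^2(\pi/N).$$

We have $|Z|>4$ for $N=4$, and $|Z|\to a/\nu<4$ as $N\to\infty$. Take the largest $N$ with $|Z|\ge4$. Since $\sin\frac\pi N\le\frac54\sin\frac\pi{N+1}$ for $N\ge4$, we get $4\le|Z|\le5$.

In $\mathbb C^2$, define

$$y=(1,0),\qquad z=(Z,t),\qquad q=(Z/2,1),\qquad p=(1,-27/t),$$

$$w=\tfrac12(z-\ell q),\qquad s=y-p-z.$$

Since $\alpha\ell/2=(\beta+\alpha/2)t$,

$$(1-a)y+\beta z+\alpha w=(1-a)y+\Big(\beta+\frac\alpha2\Big)(z-tq)=\zeta y.\tag{3.12}$$

We also have $\|p\|^2\le730/t^2<\ell$, $\|z\|^2\le26$, $\|q\|<3$ and $\|z-q\|<3$.

To construct $f$, take $(v_1,p_1)=(y-p/\ell,\,p)$ and $(v_2,p_2)=(z-q,\,\ell q)$. Then

$$(p_1|v_1)=1-\frac{\|p\|^2}\ell>0,\qquad(p_2|v_2)=\ell\Big(\frac{|Z|^2}4+t-1\Big)>\frac{\ell|Z|}2+\ell,$$

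while $|(p_1|v_2)|+|(p_2|v_1)|\le\ell|Z|/2+6\sqrt\ell$. Thus Lemma 2.4 provides a function $\psi$. Its Moreau envelope

$$f(x)=\min_v\Big\{\psi(v)+\frac\ell2\|x-v\|^2\Big\}$$

is convex with an $\ell$-Lipschitz gradient, and

$$\nabla f(\zeta^jy)=\zeta^jp,\qquad\nabla f(\zeta^jz)=\zeta^j\ell q.$$

To construct $g$, take $(v_1,p_1)=(z,s)$ and $(v_2,p_2)=(w,w)$. Here $(s|z)=27-\|z\|^2>0$. Condition (2.4) follows from

$$\|w\|\ge\ell-2>\sqrt\ell+11\ge\|s\|+\|z\|.$$

Let $g$ be the function given by Lemma 2.4. Its domain is compact, so $X^*\ne\emptyset$.

Since $y-\nabla f(y)=z+s$ and $s\in\operatorname{int}\partial g(z)$, we have $T=z\neq y$ near $y$. Since $z-\nabla f(z)=2w$ and $w\in\partial g(w)$, we have $Tz=w$. The same relations hold after multiplication by $\zeta^j$. By (3.12), $\{\zeta^jy\}$ is the required orbit. ■

**Corollary 3.5.** *Let $\alpha,\beta>0$ and $\alpha+\beta\le1$.*

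1. *We have $\max\{2,M/3\}\le\Lambda\le\min\{\Lambda_1,15M\}$.*
2. *If $\Lambda_1\le3$, then $\Lambda=\Lambda_1$.*
3. *For every $\varepsilon>0$, there are weights with $\alpha+\beta<1$ and $\Lambda<\Lambda_1<3+\varepsilon$.*

*Proof.* The first two statements follow from Theorems 3.1 and 3.4, since $\Lambda_1\le3$ means that $\beta\le\alpha$ or $\beta\ge2/3$.

For the third, take $\beta$ slightly below $2/3$ and $\alpha=1-\beta$. Then $\Lambda_1=2/\beta>4/(2-\beta)=4m/(m+1)$. Both $\Lambda_1=2/\beta$ and $2/\beta>4m/(m+1)$ persist when $\alpha$ is decreased slightly. Now apply Theorem 3.4(2). ■

**Remark 3.6.** For $g=0$, Theorems 3.1(1, 2) and 3.4(1) show that the threshold has the order $\min\{m,1/\beta\}$. If $\alpha=\beta^2$ and $\beta\to0$, this order is $\beta^{-1}$, whereas $\Lambda$ has the order $\beta^{-2/3}$.

Finally, we state the consequence for the bi-level problem.

**Theorem 3.7.** *Let $\omega:H\to\mathbb R$ be $\sigma$-strongly convex with an $L_\omega$-Lipschitz gradient. Let $\varphi=I-s\nabla\omega$ with $0<s\le2/(L_\omega+\sigma)$. Under Assumption 1 and any one of the five conditions of Theorem 3.1, Algorithm 1 converges strongly to the minimizer of $\omega$ over $X^*$.*

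*Proof.* The mapping $\varphi$ is a contraction; the argument in [4] holds in any Hilbert space. The relation $u=P_{X^*}\varphi(u)$ says that $\langle\nabla\omega(u),x-u\rangle\ge0$ for all $x\in X^*$. This is the optimality condition for $\omega$ on $X^*$. ■

## 4. Application

In [6], the output weights of an extreme learning machine are trained with

$$f(x)=\|\mathbf Hx-\mathbf T\|_2^2,\qquad g(x)=\lambda\|x\|_1,\qquad\omega(x)=\tfrac12\|x\|_2^2,$$

where $\mathbf H$ is the hidden-layer matrix and $\mathbf T$ is the target. The smallest Lipschitz constant of $\nabla f$ is $L=2\|\mathbf H\|^2$. The constant stated in [6] is $L_f=\|\mathbf H\|^2$. The preferred step $1/L_f$ of that paper is therefore $2/L$, just outside the range of its theorem.

The weights used with that step tend to $(\alpha,\beta)=(0.5,0.4)$. For these constant weights, Corollary 3.5 gives $\Lambda=2.8$. Under Assumption 1, Algorithm 1 with $\varphi=(1-s)I$ and $0<s\le1$ thus converges to the LASSO solution of least norm whenever

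$$0<c<\frac{1.4}{\|\mathbf H\|^2}.$$

This range contains the step used in [6] and extends $40\%$ beyond it. The runs reported there also use varying weights and a constant ratio $\eta_n/\gamma_n$, which our theorem does not cover.

## 5. Conclusion

For constant positive weights and under Assumption 1, we determined the longest admissible constant step of algorithm (1.1) up to absolute constant factors. Its order is $\min\{(1+\beta/\alpha)^{2/3},1/\beta\}/L$, and the exponent $2/3$ is caused by the proximal term. When $\beta\le\alpha$ or $\beta\ge2/3$, we found the threshold exactly. Its exact value for $\alpha<\beta<2/3$, and the behaviour at the threshold itself, remain open.

## References

[1] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953) 506–510.

[2] W.A. Kirk, On successive approximations for nonexpansive mappings in Banach spaces, Glasgow Math. J. 12 (1971) 6–9.

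[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[4] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640–660.

[5] Y. Shehu, P.T. Vuong, A. Zemkoho, An inertial extrapolation method for convex simple bilevel optimization, Optim. Methods Softw. 36 (2021) 1–19.

[6] P. Sae-jia, S. Suantai, A novel algorithm for convex bi-level optimization in Hilbert spaces with applications to data classification problems, Thai J. Math. 21 (3) (2023) 625–645.

[7] P. Latafat, A. Themelis, S. Villa, P. Patrinos, On the convergence of proximal gradient methods for convex simple bilevel optimization, arXiv:2305.03559.

[8] P. Giselsson, W.M. Moursi, On compositions of special cases of Lipschitz continuous operators, Fixed Point Theory Algorithms Sci. Eng. (2021), Article 25.

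[9] B. Abbas, H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, Optimization 64 (2015) 2223–2252.

[10] B. Grimmer, Provably faster gradient descent via long steps, arXiv:2307.06324.

[11] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule, arXiv:2309.07879.

[12] J. Bok, J.M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, arXiv:2412.05497.

[13] Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014) 451–482.

[14] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[15] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

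[16] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, Math. Program. (2025).

[17] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[18] H.K. Xu, Another control condition in an iterative method for nonexpansive mappings, Bull. Aust. Math. Soc. 65 (2002) 109–113.
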